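# Exact boundary efficiency of local polynomial derivative estimation for Gevrey-smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local polynomial estimators of a derivative can be debiased by raising the degree and retuning the window. We ask whether the best such estimator is minimax. The design is equally spaced, the errors are independent Gaussian, and the mean function lies in a known Gevrey ball of index $s>1$ on a neighbourhood of the design interval. We optimize over all nonrandom degrees and nonnegative weights. For interior points, the best local polynomial estimator is asymptotically minimax. For boundary points it is not. We find both its exact asymptotic risk and the exact minimax risk. For the first derivative at an endpoint, its efficiency tends to $\{0.3516\ldots(1+1/s)^s\}^3$, which is 49.5% for $s=2$. Uniform weights attain this value, while a discounted trigonometric regression is fully efficient. For outside points at distance $c(\log n)^{1-s}$, with $c>0$ small, every local polynomial estimator loses a power of the sample size $n$.

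**Keywords:** Boundary problem; Derivative forecasting; Gevrey class; Minimax efficiency; Polynomial order

## 1. Introduction

Suppose that we observe

$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,\tag{1}$$

with independent $N(0,\sigma^2)$ errors. Our target is $m^{(\nu)}(x)$ for a fixed integer $\nu\ge0$. The main case is $\nu=1$. At an end of the data, the first derivative is the current growth rate of a time series, or one of the two slopes in a regression kink design.

Wang, Lu, Tong and Liu [1] estimate it by least squares polynomials, with two-sided windows for interior points and one-sided or asymmetric windows for boundary and outside points. They select the degree $p\in\{1,3,5\}$ together with the window, and for a sine function their rule always selects the largest degree. They also show that this debiasing is much more expensive on one side: the one-sided variance is 8, 128 and 512 times the two-sided variance for $p=1,3,5$. This raises a question. *If the mean function is infinitely smooth and the degree is unrestricted, how much of the cost of one-sidedness is unavoidable, and how much comes from using polynomials?*

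We answer it for the Gevrey ball $\mathcal G=\{m\in C^\infty[-1,2]:\|m\|_{\mathcal G}\le M\}$, where

$$\|m\|_{\mathcal G}=\sup_{l\ge0}\ \sup_{-1\le t\le2}\frac{|m^{(l)}(t)|}{A^l(l!)^s},$$

and $s>1$, $A>0$, $M>0$ are fixed. As in the forecasting model of [1], the function remains smooth after the data stop. A *local polynomial estimator* is $\hat q^{(\nu)}(x)$, where

$$\hat q=\arg\min_{\deg q\le p}\sum_{i=1}^n w_i\{Y_i-q(x_i)\}^2 .\tag{2}$$

Here $p\ge\nu$, the weights are nonnegative, and at least $p+1$ of them are positive. The degree and weights are nonrandom and otherwise arbitrary. Let

$$R_n(x)=\inf_{\hat m}\sup_{m\in\mathcal G}\mathrm E\{\hat m-m^{(\nu)}(x)\}^2$$

be the minimax risk, and let $R_n^{LP}(x)$ be the same infimum restricted to (2). We show that $R_n/R_n^{LP}$ tends to one in the interior, to an explicit constant below one at the boundary, and to zero at suitable outside points.

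For fixed degree, the existing theory favours local polynomials. Fan et al. [2] and Cheng et al. [3] derived the optimal interior and endpoint weights and proved minimax properties under a bound on the Taylor remainder. Sidorenko and Riedel [4] treated the whole boundary region. Gao [5] solved the linear minimax problem at an endpoint for the second-order Hölder class, and Armstrong and Kolesár [6] computed the efficiencies of common kernels.

For infinitely smooth functions, exact constants away from a boundary go back to Golubev and Levit [7] and Lepski and Levit [8]. Our interior constant is of this known type and serves as a benchmark. Estimation on an interval was studied by Artiles and Levit [9] for analytic functions, and by Zhu [10] for high orders of smoothness. Demanet and Townsend [11] proved that least squares polynomials extrapolate near-optimally when the function is analytic in a Bernstein ellipse; see [12] for entire functions. Hale and Trefethen [13] observed, in quadrature, that such ellipses are a poor match for smoothness that is uniform along the interval. To our knowledge, neither the exact boundary risk over a Gevrey ball nor a sharp lower bound covering all degrees and weights has been obtained before.

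Sections 2, 3 and 4 treat interior, boundary and outside points, and Section 5 discusses the limits of the results. All proofs are in the Appendices.

## 2. Efficiency for interior points

Throughout, we write

$$T=\tfrac12\log n,\qquad \varphi(\omega)=s(|\omega|/A)^{1/s},\qquad \Omega=A(T/s)^s .$$

Functions in $\mathcal G$ have amplitude about $e^{-\varphi(\omega)}$ at frequency $\omega$, and the noise level is about $e^{-T}$. The two meet at $\omega=\Omega$. Our estimators use a slack parameter $\theta>1$, and we put $\Omega_\theta=\theta^s\Omega$. When we say that an estimator attains a risk, we mean with $\theta=\theta_n\downarrow1$ sufficiently slowly.

**Theorem 1.** *Assume model (1) with $m\in\mathcal G$, and let $x=x(n)$ converge to a point of $(0,1)$. Then*

$$R_n(x)\sim R_n^{LP}(x)\sim\frac{\sigma^2}{n}\,\frac{\Omega^{2\nu+1}}{(2\nu+1)\pi}.$$

*This risk is attained by the unweighted fit of degree $p=\lceil T\log T\rceil$ on the window $x\pm p/(\theta\Omega_\theta)$.*

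For $\nu=1$ at a design point, this is the two-sided estimator of [1] with growing degree. The proof is in Appendix B.

## 3. Efficiency for boundary points

We work at the left end; the right end is analogous. Let $\tau=1.9150\ldots$ be the positive root of $\tau=2\tanh\tau$, let $r=T/(s+1)$, and define

$$L=\frac2\pi\Big(1+\frac1s\Big)^sAr^{s+1},\qquad \Lambda=\frac{2\sinh\tau}{\tau^2}Ar^{s+1},\qquad \kappa_s=\frac L\Lambda=\frac{\tau^2}{\pi\sinh\tau}\Big(1+\frac1s\Big)^s.$$

These have a geometric meaning. The number $L$ is $2/\pi$ times the area under the graph of $T-\varphi$ on $[0,\Omega]$. The number $\Lambda$ is $2\sinh\tau/\tau^2$ times the area of the largest rectangle under that graph. Since $\tau^2/(\pi\sinh\tau)=0.3516\ldots<1/e$, we always have $\kappa_s<1$.

Let $J(w)=\sum_{l\ge0}(-w)^l/(l!)^2=J_0(2\sqrt w)$, where $J_0$ is the Bessel function, and put

$$V(\lambda,x)=\int_0^\lambda\{\partial_x^\nu J(\xi x)\}^2\,d\xi=\lambda^{2\nu+1}V(1,\lambda x).$$

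In particular, $V(\lambda,0)=\lambda^{2\nu+1}/\{(2\nu+1)(\nu!)^2\}$.

### 3.1. The best local polynomial estimator

Consider the unweighted fit on $[0,h]$ with

$$p=\Big\lceil\frac{2\theta r}{\tau}\Big\rceil,\qquad h=\frac{2}{A(\theta r)^{s-1}\sinh\tau}.\tag{3}$$

This is the one-sided, asymmetric or forecasting estimator of [1], according to the position of $x$.

Our lower bound covers more than (2). For a linear estimator $\sum a_iY_i$, let $p\ge-1$ be the largest integer such that it is unbiased for all polynomials of degree at most $p$. Let $S$ be the number of sign changes in $(a_i)$, ignoring zeros. We call $d=\max(S-p,0)$ its *excess*. In (2), $a_i$ is $w_i$ times a polynomial in $x_i$ of degree at most $p$, so $d=0$. This description of local polynomials by sign changes is due to [4].

**Theorem 2.** *Assume model (1) with $m\in\mathcal G$, and let $Lx\to u\in\mathbb R$. Then*

$$R_n^{LP}(x)\sim\frac{\sigma^2}{n}V(\Lambda,x),$$

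*and the fit (3) attains this risk. Moreover, every sequence of linear estimators with excess $o(\log n)$ has maximal risk at least $(1-o(1))\sigma^2V(\Lambda,x)/n$.*

Thus the triangular weight, which is optimal at the endpoint for fixed degree, gains nothing to first order once the degree is free. The upper bound is proved in Appendix B and the lower bound in Appendix C.

### 3.2. A discounted trigonometric estimator

Let $D_\theta(\omega)=\max\{\theta T-\varphi(\omega),0\}$. This function is supported on $[-\Omega_\theta,\Omega_\theta]$ and has integral $\pi\theta^{s+1}L$. Put $\eta=4T$ and $N=\lceil\theta^{s+1}L/(2\eta)\rceil$. For $j=1,\dots,N$, let $\omega_j$ be the $(j-\frac12)/N$ quantile of the density proportional to $D_\theta$. We estimate $m^{(\nu)}(x)$ by $\tilde q^{(\nu)}(x)$, where

$$\tilde q=\arg\min_{q\in\operatorname{span}\{\cos\omega_jt,\ \sin\omega_jt\}}\ \sum_{i=1}^ne^{-2\eta x_i}\{Y_i-q(x_i)\}^2.\tag{4}$$

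Discounted least squares with sinusoids is classical [14]. What matters here is the density of the frequencies. It is suggested by the Yovits–Jackson formula [15], which expresses the error of causal filtering in white noise as an integral of $\log(1+\text{signal-to-noise ratio})$.

**Theorem 3.** *Under the assumptions of Theorem 2,*

$$R_n(x)\sim\frac{\sigma^2}{n}V(L,x),$$

*and the fit (4) attains this risk.*

The proof is in Appendix D.

### 3.3. Comparison

By Theorems 2 and 3,

$$\frac{R_n(x)}{R_n^{LP}(x)}\to\frac{V(1,u)}{V(1/\kappa_s,u)}<1\quad\text{if }Lx\to u,\qquad\text{and}\qquad\frac{R_n(0)}{R_n^{LP}(0)}\to\kappa_s^{2\nu+1}.$$

**Table 1.** Limiting efficiency of the best local polynomial estimator at an endpoint.

| Target | $s\downarrow1$ | $s=2$ | $s=3$ | $s=5$ | $s\to\infty$ |
|---|---|---|---|---|---|
| $m(0)$ | 0.703 | 0.791 | 0.833 | 0.875 | 0.956 |
| $m^{(1)}(0)$ | 0.348 | 0.495 | 0.579 | 0.670 | 0.873 |

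This answers the question of Section 1. For $\nu=1$, the unavoidable cost of one-sidedness is

$$\frac{R_n(0)}{R_n(1/2)}\sim\frac{(\log n)^3}{\pi^2(s+1)^3}.$$

Polynomials multiply this cost by $\kappa_s^{-3}$.

## 4. Efficiency for outside points

After reversing time, forecasting at horizon $\delta$ is estimation at $x=-\delta$. Theorems 2 and 3 cover $\delta=O(1/L)$. At longer horizons the gap between $L$ and $\Lambda$ enters the exponent.

**Theorem 4.** *Assume model (1) with $m\in\mathcal G$.*

*(a) If $L\delta\to\infty$ and $\delta=o(T^{1-s})$, then*

$$R_n^{LP}(-\delta)=\frac{L^{2\nu+1}}{n}e^{(4+o(1))\sqrt{\Lambda\delta}},\qquad R_n(-\delta)\le\frac{L^{2\nu+1}}{n}e^{(4+o(1))\sqrt{L\delta}}.$$

*(b) Let $\gamma$ be the positive constant $(\sqrt\Lambda-\sqrt L)/T^{(s+1)/2}$. There is $c_0>0$ such that, for each fixed $c\in(0,c_0)$ and $\delta=cT^{1-s}$,*

$$R_n^{LP}(-\delta)\ge n^{\gamma\sqrt c}\,R_n(-\delta)\quad\text{for all large }n.$$

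The horizon in (b) is a small fixed fraction of the window in (3). At that horizon, no choice of degree and weights is even rate optimal. The proof is in Appendix E.

## 5. Discussion

Over a Gevrey ball with $s>1$, joint selection of degree and window is enough for asymptotic efficiency in the interior. It is not enough at the boundary, and reweighting cannot repair it. An efficient linear estimator there must change sign far more often than its moment conditions require, in the sense that its excess cannot be $o(\log n)$.

The results have several limits. The asymptotics are in $\log n$, so Table 1 is not a finite-sample prediction. The tuning uses $s$ and $A$, and data-driven rules are not covered. We do not treat $s=1$, or functions defined only on $[0,1]$. In Theorem 4 we prove only an upper bound for $R_n$, which is all that the comparison needs.

## Appendix A. Three lemmas

In the proofs, $\theta$ is fixed, with $1<\theta<2$ in upper bounds and $0<\theta<1$ in lower bounds. Letting $\theta\to1$ and using a diagonal argument gives the stated results. The letter $C$ denotes constants independent of $n$, and $\|\cdot\|$ is an $L^2$ norm. Complex test functions are handled through their real and imaginary parts. We repeatedly use the fact that, on an interval of integration, the Riemann sum $n^{-1}\sum|f(x_i)|^2$ differs from $\|f\|^2$ by at most $C(\|f\|\|f'\|+\|f\|_\infty^2)/n$.

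**Lemma 1.** *Let $\theta>1$ and $x\in[-\frac12,\frac32]$. Consider the least squares fit with weights $w_i\in[0,1]$ from a finite-dimensional space $\mathcal Q$ that is closed under conjugation, and assume that the fit is unique. Suppose that $1\le\Gamma\le e^{o(T)}$ and*

$$|q^{(\nu)}(x)|^2\le\frac\Gamma n\sum w_i|q(x_i)|^2\qquad(q\in\mathcal Q).\tag{5}$$

*Suppose also that, uniformly in $|\omega|\le\Omega_\theta$, there is $q\in\mathcal Q$ for which $g(t)=e^{\mathrm i\omega t}-q(t)$ satisfies*

$$\max_i\sqrt{w_i}\,|g(x_i)|+|g^{(\nu)}(x)|\le e^{-D_\theta(\omega)+o(T)}.\tag{6}$$

*Then the maximal risk is at most $(1+o(1))\sigma^2\Gamma/n$.*

*Proof.* The coefficients are $a_i=w_ik(x_i)/n$, where $k\in\mathcal Q$ represents the functional $q\mapsto q^{(\nu)}(x)$. By (5), $n^{-1}\sum w_ik(x_i)^2\le\Gamma$, so the variance is at most $\sigma^2\Gamma/n$.

The fit reproduces $\mathcal Q$. Hence its bias on $e^{\mathrm i\omega t}$ is at most $\sqrt\Gamma$ times the left side of (6). Taking $q=0$ when $|\omega|>\Omega_\theta$, we bound this bias by $(1+|\omega|)^\nu e^{-D_\theta(\omega)+o(T)}$ for all $\omega$.

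Choose a cutoff $\chi$ supported in $(-1,2)$, equal to one on $[-\frac12,\frac32]$, and of Gevrey index less than $s$. Then $|\chi^{(l)}|\le C(A/2)^l(l!)^s$, and Leibniz's rule gives $\|\chi m\|_{\mathcal G}\le C$ on $\mathcal G$. Integration by parts and Stirling's formula yield

$$|\widehat{\chi m}(\omega)|\le C\min_l(A/|\omega|)^l(l!)^s\le C(1+|\omega|)^{1/2}e^{-\varphi(\omega)}.$$

By Fourier inversion, the bias is at most

$$e^{o(T)}\int(1+|\omega|)^{\nu+1/2}e^{-\max\{\theta T,\varphi(\omega)\}}d\omega=n^{-\theta/2+o(1)}.$$

Its square is $o(1/n)$. ∎

**Lemma 2.** *Let $\theta<1$. If $f=f_n$ is real, $n^{-1}\sum f(x_i)^2\le1+o(1)$ and $\|f\|_{\mathcal G}\le e^{\theta T+o(T)}$, then $R_n(x)\ge(1-o(1))\sigma^2f^{(\nu)}(x)^2/n$.*

*Proof.* The ball contains $cf$ for $|c|\le c_n=n^{-\theta/2-o(1)}$. The van Trees inequality [17], with the cosine-squared prior, bounds the minimax risk for $c$ below by $\{\sum f(x_i)^2/\sigma^2+\pi^2/c_n^2\}^{-1}$. Finally, $c_n^{-2}=o(n)$. ∎

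**Lemma 3.** *Let $I\subset[0,1]$ be an interval of length $h$, and let $\iota$ be an affine map of $I$ onto $[-1,1]$. Assume that $p$ and $1/h$ are bounded by a power of $T$, and that $|\iota(x)|\le\cosh\beta$ with $\beta\to0$ and $p\beta=o(T)$. For the unweighted fit of degree $p$ on $I$, (5) holds with*

$$\Gamma=(1+o(1))\sum_{l=0}^p\frac{2l+1}{h}\Big(\frac2h\Big)^{2\nu}P_l^{(\nu)}(\iota(x))^2\le C\Big(\frac{p^2}h\Big)^{2\nu+1}e^{2p\beta},\tag{7}$$

*where the $P_l$ are the Legendre polynomials. For each fixed $a_0>0$, uniformly in $a\ge a_0$ and $\omega$, the left side of (6) can be made at most*

$$\exp\{\tfrac12|\omega|h\sinh a-pa+o(T)\}.\tag{8}$$

*Proof.* On $I$, polynomials of degree $p$ satisfy $\|q'\|\le Cp^2\|q\|/h$ and $\|q\|_\infty^2\le(p+1)^2\|q\|^2/h$. Their Riemann sums are therefore $(1+o(1))\|q\|^2$, and the orthonormal expansion gives the equality in (7).

By the Markov and Bernstein inequalities [16], a polynomial of degree $l$ bounded by one on $[-1,1]$ has $\nu$th derivative at most $l^{2\nu}e^{l\beta}$ in modulus at $\iota(x)$. This gives the inequality in (7).

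Cauchy's estimate on a Bernstein ellipse bounds the $l$th Chebyshev coefficient of $e^{\mathrm i\omega t}$ on $I$ by $2\exp(\frac12|\omega|h\sinh a-la)$. Truncating at degree $p$ and summing the tail gives (8). ∎

## Appendix B. Proof of Theorem 1 and the upper bound in Theorem 2

**Interior points.** Here $h=2p/(\theta\Omega_\theta)\to0$ and $\beta=0$. Fix $a>0$ with $\sinh a<\theta a$. For $|\omega|\le\Omega_\theta$, the bound (8) is at most $e^{-cp}$ for some $c>0$. Since $p/T\to\infty$, (6) holds.

We have $P_l^{(\nu)}(0)^2\sim(2/\pi)l^{2\nu-1}$ when $l-\nu$ is even, and $P_l^{(\nu)}(0)=0$ otherwise. So (7) gives $\Gamma\sim(\theta\Omega_\theta)^{2\nu+1}/\{(2\nu+1)\pi\}$, and Lemma 1 proves the upper bound.

For the lower bound, take $\theta<1$. Let $f$ be the real function $\int_{|\omega|\le\Omega_\theta}(-\mathrm i\omega)^\nu e^{\mathrm i\omega(t-x)}d\omega$, normalized in $L^2(\mathbb R)$. Then $f^{(\nu)}(x)^2=\Omega_\theta^{2\nu+1}/\{(2\nu+1)\pi\}$ and $\|f'\|\le\Omega$. The inequality $y^l/l!\le e^y$ gives

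$$|\omega|^l\le A^l(l!)^se^{\varphi(\omega)}.\tag{9}$$

Hence $\|f\|_{\mathcal G}\le e^{\theta T+o(T)}$, and Lemma 2 completes the proof of Theorem 1.

**Boundary and outside points.** Use (3), with any $x=o(T^{1-s})$. Put

$$\rho=\theta r,\qquad p_0=2\rho/\tau=\rho/\tanh\tau,\qquad \omega_*=A\rho^s,\qquad\lambda=p^2/h\sim\theta^{s+1}\Lambda.$$

Lemma 3 applies with $\beta=2\sqrt{|x|/h}$, for which $p\beta=2\sqrt{\lambda|x|}=o(T)$.

For $0<|\omega|\le\Omega_\theta$, define $a$ by $\cosh a=\omega_*\cosh\tau/|\omega|$. Since $\Omega_\theta<e\omega_*$ and $\cosh\tau>e$, the number $a$ is bounded away from zero. Also $\frac12|\omega|h=p_0/\cosh a$, so (8) is at most $\exp\{-p_0(a-\tanh a)+o(T)\}$.

As a function of $y=\log(|\omega|/\omega_*)$, the quantity $a-\tanh a$ has derivative $-\tanh a$, and is therefore convex. Its tangent at $y=0$, where $a=\tau$, gives

$$p_0(a-\tanh a)\ge\rho(1-y)\ge(s+1)\rho-s\rho e^{y/s}=D_\theta(\omega).$$

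Thus (6) holds, and the risk is at most $(1+o(1))\sigma^2\Gamma/n$ with $\Gamma$ as in (7).

Now suppose that $Lx$ converges. We have

$$P_l(1-2t/h)=\sum_{j\le l}\frac{(l+j)!}{(l-j)!\,p^{2j}}\frac{(-\lambda t)^j}{(j!)^2}.$$

For $l\le p$, the first fraction is at most $2^j$. For fixed $j$, it equals $(l/p)^{2j}+o(1)$ uniformly in $l$. Hence

$$\Gamma\sim\lambda^{2\nu+1}\sum_{l\le p}\frac{2l+1}{p^2}\big\{\partial_y^\nu J(l^2y/p^2)\big\}^2\Big|_{y=\lambda x}\sim V(\lambda,x).\qquad∎$$

## Appendix C. Proof of the lower bound in Theorem 2

We test the estimator on Cauchy kernels. Its bias is then a rational function, almost all of whose zeros interlace with the design points. Potential theory transfers a bound on this function from one complex point to the negative axis. A Hankel transform then turns that bound into a lower bound on the variance.

### C.1. A comparison of Green functions

Let $G(z,y)$ and $\mu_z$ be the Green function and harmonic measure of the complement of $[0,H]$ in the Riemann sphere, with $G(z,y)=0$ for $y\in[0,H]$. We use the standard identity [18]

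$$\log|z-y|=\int\log|t-y|\,d\mu_z(t)+G(z,\infty)-G(z,y).\tag{10}$$

Given $v>0$, define $\beta$, $\tau_\beta$ and $z_*$ by

$$\cosh\beta=1+\frac{2v}H,\qquad\frac{\tanh\tau_\beta}{\tau_\beta}=\frac{\tanh(\beta/2)}{\beta}=:c_\beta,\qquad z_*=\frac H2(1+\mathrm i\sinh\tau_\beta).$$

Since $c_\beta<\frac12$, we have $\tau_\beta>\tau$. Also $\tau_\beta\to\tau$ as $\beta\to0$. Put

$$\Psi(y)=G(z_*,y)/\tau_\beta-G(-v,y)/\beta.$$

**Lemma 4.** *Let $\beta\le1$. Then $G(-v,\infty)=\beta$, $G(z_*,\infty)=\tau_\beta$, and $\mu_{z_*}/\tau_\beta\le\mu_{-v}/\beta$. On $[0,\infty)$, the function $\Psi$ takes values in $[0,1]$ and is first nondecreasing, then nonincreasing.*

*Proof.* The map $z=\frac H2\{1+\frac12(\zeta+1/\zeta)\}$ sends the unit disc onto the domain. It sends $0$, $-e^{-\beta}$ and $-\mathrm ie^{-\tau_\beta}$ to $\infty$, $-v$ and $z_*$, which gives the two Green function values.

Write $t=H(1-\cos\psi)/2$ with $0<\psi<\pi$. By the Poisson formula, the densities of $\mu_{-v}/\beta$ and $\mu_{z_*}/\tau_\beta$ with respect to $d\psi/\pi$ are

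$$c_\beta\Big(1-\frac{1+\cos\psi}{1+\cosh\beta}\Big)^{-1}\qquad\text{and}\qquad c_\beta\Big(1-\frac{\sin^2\psi}{\cosh^2\tau_\beta}\Big)^{-1}.$$

The first is at least the second, because $\cosh^2\tau_\beta>12>2(1+\cosh\beta)$.

For $y=H(1+\cosh\alpha)/2$ with $\alpha\ge0$,

$$G(z_*,y)=\frac12\log\frac{\cosh(\alpha+\tau_\beta)}{\cosh(\alpha-\tau_\beta)},\qquad G(-v,y)=\log\frac{\cosh\frac{\alpha+\beta}2}{\cosh\frac{\alpha-\beta}2}.$$

Both terms of $\Psi$ increase from 0 to 1 as $\alpha$ goes from 0 to $\infty$, and

$$\frac{d\Psi}{d\alpha}=c_\beta\Big(1+\frac{\sinh^2\alpha}{\cosh^2\tau_\beta}\Big)^{-1}-c_\beta\Big(1+\frac{\cosh\alpha-1}{1+\cosh\beta}\Big)^{-1}.$$

This has the sign of $\cosh^2\tau_\beta-(1+\cosh\beta)(1+\cosh\alpha)$, which changes once, from positive to negative. Since $\Psi$ vanishes on $[0,H]$ and at infinity, the claim follows. ∎

### C.2. The main inequality

Let $\sum a_iY_i$ estimate $m^{(\nu)}(x)$, with maximal risk $R$. Rescale by

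$$\Delta=\Lambda/n,\qquad t_i=i\Delta,\qquad t_0=\Lambda x,\qquad b_i=\Lambda^{-\nu}a_i,\qquad Z=1+nR/\Lambda^{2\nu+1},$$

where the formula for $t_i$ applies to $i\ge1$. The variance is at most $R$, so

$$\sigma^2\sum b_i^2/\Delta\le nR/\Lambda^{2\nu+1}\le Z.\tag{11}$$

Define

$$E(z)=\frac{\nu!}{(z-t_0)^{\nu+1}}-\sum_{i=1}^n\frac{b_i}{z-t_i},\qquad F(z)=\frac{(z-t_0)^{\nu+1}}{\nu!}E(z).$$

**Proposition 1.** *Suppose that the excess is $d=o(T)$, and that $v=v_n$ satisfies $\max(2,|t_0|)\le v=o(T^2)$. Then*

$$\log|F(-v)|\le-(2-o(1))\sqrt v+(\tfrac12+o(1))\log Z+C\log v,$$

*where $C$ depends only on $\nu$ and $\sigma$.*

*Proof.* We may assume $F(-v)\neq0$. Write $\Phi=\log|F|$.

*Step 1: the zeros of $F$.* Call $t_i$, $i\ge1$, active if $b_i\ne0$, and let $N_0$ be the number of active nodes. Unbiasedness up to degree $p$ means that $E(z)=O(z^{-p-2})$ at infinity. Therefore

$$F(z)=Q(z)\Big/\prod_{\text{active}}(z-t_i),\qquad\deg Q\le N_0+\nu-p-1.$$

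Consider the gaps between consecutive active nodes. At most $p+d$ of them carry a sign change of $(b_i)$, and at most two contain $t_0$ in their closure. In each remaining gap, $E$ runs from one infinity to the opposite one, so $Q$ has a zero there. Pair one such zero with the left end of its gap. This accounts for at least $N_0-3-p-d$ zeros. So at most $d+\nu+2$ zeros of $Q$, counted with multiplicity, are unpaired.

*Step 2: the choice of $H$.* Let $H_0=(2r/\tau)^2$, and choose $\varepsilon=\varepsilon_n\to0$ with $(d+1)\log(1/\varepsilon)=o(T)$. For $H\in[H_0,(1+\varepsilon)H_0]$,

$$\beta\sim2\sqrt{v/H_0}=\tau\sqrt v/r\to0.\tag{12}$$

The disc of radius $H$ about $z_*$ stays away from $[0,H]$. By scaling and the maximum principle,

$$\Psi(y)\le G(z_*,y)\le C+\log^+\frac H{|z_*-y|}\le C+\log^+\frac H{|H/2-\operatorname{Re}y|}.$$

For any fixed $y$, the average of the right side over $H\in[H_0,(1+\varepsilon)H_0]$ is at most $C+\log(1/\varepsilon)$. We can therefore fix $H$ in this range so that the sum of $\Psi$ over the unpaired zeros is at most $o(T)$. In particular, $F(z_*)\ne0$.

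*Step 3: transfer from $z_*$ to $-v$.* Apply (10) to every linear factor of $F$, at both $z=-v$ and $z=z_*$. This gives

$$\Phi(-v)=\frac\beta{\tau_\beta}\Phi(z_*)+\int\Phi\,d\Big(\mu_{-v}-\frac\beta{\tau_\beta}\mu_{z_*}\Big)+\beta\Big\{\sum_{Q(y)=0}\Psi(y)-\sum_{\text{active}}\Psi(t_i)\Big\}.$$

By Lemma 4, the measure in the integral lies between $0$ and $\mu_{-v}$. The pairs occupy disjoint gaps, so their total contribution to the braces is at most the total increase of $\Psi$, which is at most one. Unpaired nodes contribute nonpositive terms. With Step 2 and (12),

$$\Phi(-v)\le\frac\beta{\tau_\beta}\Phi(z_*)+\int\Phi^+d\mu_{-v}+o(\sqrt v).\tag{13}$$

*Step 4: the bound at $z_*$.* The bias on $f(t)=1/(z_*-\Lambda t)$ is $-\Lambda^\nu E(z_*)$. We have

$$\operatorname{Im}z_*\ge\tfrac12H_0\sinh\tau=\Lambda/(Ar^{s-1}),$$

which exceeds one for large $n$. Hence

$$|f^{(l)}|\le l!\,(Ar^{s-1})^l\le A^l(l!)^se^{(s-1)r}.$$

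The bias on $f$ is thus at most $\sqrt{2R}\,e^{(s-1)r}/M$. Since $T=(s+1)r$,

$$\Phi(z_*)\le-2r+\tfrac12\log Z+O(\log T).$$

By (12), the first term in (13) is at most $-(2-o(1))\sqrt v+o(1)\log Z$.

*Step 5: the integral.* Let $W(t)=\sin(\pi t/\Delta)\sum b_i/(t-t_i)$. Orthogonality of shifted sinc functions and (11) give

$$\int_{\mathbb R} W^2=\pi^2\sum b_i^2/\Delta\le\pi^2Z/\sigma^2.$$

For $t\in[0,H]$,

$$\Phi^+(t)\le\tfrac12\log Z+(\nu+2)\log(t+v)+\log^+\frac{|W(t)|}{\sqrt Z}+\log\frac1{|\sin(\pi t/\Delta)|}.$$

The last two terms are bounded in $L^3$ on every unit interval, uniformly for $\Delta\le1$. The density of $\mu_{-v}$ is

$$\frac{\sqrt{v(v+H)}}{\pi(t+v)\sqrt{t(H-t)}}\le C\sqrt v\Big\{\frac1{(t+v)\sqrt t}+\frac1{H\sqrt{H-t}}\Big\}.$$

Apply Hölder's inequality with exponents $3$ and $3/2$ on each unit interval, and sum. Since $2\le v\le H$,

$$\int\Phi^+d\mu_{-v}\le\tfrac12\log Z+C\sum_{j\ge0}\frac{\sqrt v\log(j+v)}{(j+v)\sqrt{j+1}}+C\sqrt{\frac vH}\log H\le\tfrac12\log Z+C\log v.$$

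Substituting Steps 4 and 5 in (13) proves the proposition. ∎

### C.3. From the bias to the variance

Let $Lx\to u$, so that $t_0\to u'=u/\kappa_s$. We must show that

$$\liminf nR/(\sigma^2\Lambda^{2\nu+1})\ge V(1,u').$$

Pass to a subsequence that attains the lower limit. We may assume that $Z$ is bounded along it.

Let $B_n$ be the step function equal to $b_i/\Delta$ on $(t_i-\Delta,t_i]$ and zero elsewhere. By (11), a further subsequence converges weakly in $L^2(0,\infty)$ to some $B$, and it suffices to prove $\|B\|^2\ge V(1,u')$. Proposition 1, applied with each fixed large $v$, gives

$$\Big|\partial_t^\nu\frac1{v+t}\Big|_{t=u'}-\int_0^\infty\frac{B(t)}{v+t}\,dt\Big|\le v^Ce^{-2\sqrt v},\tag{14}$$

with $C$ independent of $v$.

The Hankel transform $\mathcal HB(\xi)=\int_0^\infty B(t)J(\xi t)\,dt$ is unitary and symmetric on $L^2(0,\infty)$. The Macdonald function $K_0$ satisfies

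$$\frac1{v+t}=\int_0^\infty2K_0(2\sqrt{v\xi})J(\xi t)\,d\xi\quad(t>-v),\qquad K_0(w\sqrt\xi)=\int_{\sqrt\xi}^\infty\frac{e^{-wy}\,dy}{\sqrt{y^2-\xi}};$$

see [19, 6.521.2 and 8.432.3]. Put $g(\xi)=\partial_t^\nu J(\xi t)|_{t=u'}-\mathcal HB(\xi)$ and $w=2\sqrt v$. Then (14) becomes

$$\int_0^\infty e^{-wy}\tilde g(y)\,dy=O(w^Ce^{-w}),\qquad\tilde g(y)=\int_0^{y^2}\frac{g(\xi)\,d\xi}{\sqrt{y^2-\xi}}.$$

All these integrals converge absolutely for large $w$, because $|\partial_t^\nu J(\xi t)|\le\xi^\nu e^{2\sqrt{\xi|t|}}$.

If an absolutely convergent Laplace transform is $O(e^{-aw})$ as $w\to+\infty$, then the function vanishes almost everywhere on $(0,a)$. This is the theorem on bounded moments [20]. Hence $\tilde g=0$ almost everywhere on $(0,1)$, and Abel inversion gives the same for $g$. Consequently

$$\|B\|^2=\|\mathcal HB\|^2\ge\int_0^1\{\partial_t^\nu J(\xi t)|_{t=u'}\}^2d\xi=V(1,u').\qquad∎$$

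## Appendix D. Proof of Theorem 3

Define $N$ and $\omega_j$ as in Section 3.2, now for any fixed $\theta\in(0,2)$ and any $\eta\in[1,4T]$. Put $\lambda_j=\eta+\mathrm i\omega_j$ and $L'=2\eta N\sim\theta^{s+1}L$. Let $\mathcal E=\operatorname{span}\{e^{-\lambda_jt}\}\subset L^2(0,\infty)$. The frequencies are symmetric about zero, so $\mathcal E$ is closed under conjugation.

**Lemma 5.** *Uniformly in $\omega$ and $j$,*

$$\operatorname{dist}(e^{-(\eta+\mathrm i\omega)t},\mathcal E)\le e^{-D_\theta(\omega)+o(T)},$$

*and every $f=\sum c_je^{-\lambda_jt}$ satisfies $|c_j|\le e^{D_\theta(\omega_j)+o(T)}\|f\|$.*

*Proof.* Let $\ell(\omega)=\frac12\log(1+4\eta^2/\omega^2)$, which has integral $2\pi\eta$. By the Müntz–Szász distance formula [16], the distance in the statement is

$$(2\eta)^{-1/2}\exp\Big\{-\sum_l\ell(\omega-\omega_l)\Big\}.$$

The same formula, with the $j$th exponential omitted, gives $|c_j|\le\sqrt{2\eta}\exp\{\sum_{l\ne j}\ell(\omega_j-\omega_l)\}\|f\|$.

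Let $\varrho$ be the multiple of $D_\theta$ with total mass $N$, so that $\varrho=(1+o(1))D_\theta/(2\pi\eta)$. The frequencies are separated by at least $b=1/\max\varrho\asymp\eta/T$, and their counting function is within $\frac12$ of the distribution function of $\varrho$.

The truncation $\ell_b=\min\{\ell,\ell(b)\}$ has total variation $O(\log T)$. Also $\int(\ell-\ell_b)\le2b$, because $|\ell'(\omega)|\le1/|\omega|$. Hence

$$\sum_l\ell_b(\omega-\omega_l)=(\ell*\varrho)(\omega)+O(\log T)=D_\theta(\omega)+o(T).$$

The last equality holds uniformly, because $D_\theta/T$ is a fixed uniformly continuous function of $\omega/\Omega$ and $\eta/\Omega\to0$. The first claim follows from $\ell\ge\ell_b$. The second follows because $\ell=\ell_b$ at all differences of distinct frequencies. ∎

**Lemma 6.** *Every $f\in\mathcal E$ satisfies $\|f'\|\le CL\|f\|$ and $\sup_{t\ge0}|f(t)|\le C\sqrt L\|f\|$. For fixed $l$ and $x=o(T^{1-s})$,*

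$$|f^{(l)}(x)|\le CL^{l+1/2}e^{(2+o(1))\sqrt{L'|x|}}\|f\|.\tag{15}$$

*These bounds remain valid if one more frequency in $[-\Omega_\theta,\Omega_\theta]$ is added. If $Lx$ converges, then*

$$\sup_{f\in\mathcal E,\ \|f\|=1}|f^{(\nu)}(x)|^2\sim V(L',x).\tag{16}$$

*Proof.* Let $e_1,\dots,e_N$ be the Gram–Schmidt basis of the exponentials, known as the Takenaka–Malmquist basis. Differentiation is triangular in this basis, with diagonal entries $-\lambda_j$. Integration by parts gives

$$\langle e_j',e_l\rangle+\langle e_j,e_l'\rangle=-e_j(0)\overline{e_l(0)}.$$

Taking $l=j$, we may choose the phases so that $e_j(0)=\sqrt{2\eta}$. Taking $l<j$ then gives $e_j'=-\lambda_je_j-2\eta\sum_{l<j}e_l$. In vector form,

$$\mathbf e(t)=\sqrt{2\eta}\,e^{-tX}\mathbf 1,\qquad X=\operatorname{diag}(\lambda_j)+2\eta U,$$

where $U$ is the strictly lower triangular matrix of ones. We have $(U^l\mathbf1)_j=\binom{j-1}{l}$, $\|U\|\le N$ and $\max|\lambda_j|=O(\Omega)=o(L)$.

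This proves $\|f'\|\le CL\|f\|$. Since $f(t+\cdot)\in\mathcal E$, we also have $|f(t)|^2\le|\mathbf e(0)|^2\|f(t+\cdot)\|^2\le L'\|f\|^2$ for $t\ge0$.

Each entry of $e^{-xX}\mathbf1$ is bounded in modulus by

$$e^{C\Omega|x|}\sum_l\frac{(L'|x|)^l}{(l!)^2}\le e^{C\Omega|x|+2\sqrt{L'|x|}}.$$

As $\Omega|x|=o(\sqrt{L|x|})$, this gives (15) for $l=0$. Applying it to $f^{(l)}$ gives the general case. These arguments used only the number of frequencies and the bound on their size, so one more may be added.

Finally, the supremum in (16) equals $|\mathbf e^{(\nu)}(x)|^2$, and $X/L'=U/N+o(1)$ in operator norm. For fixed $l$, $N^{-l}\binom{j-1}l=(j/N)^l/l!+o(1)$ uniformly in $j$, and the left side is at most $1/l!$. Therefore

$$\frac{|\mathbf e^{(\nu)}(x)|^2}{L'^{\,2\nu+1}}=\frac1N\sum_{j=1}^N\Big\{\sum_{l\ge0}\frac{(-L'x)^l(j/N)^{l+\nu}}{l!\,(l+\nu)!}\Big\}^2+o(1)=V(1,L'x)+o(1).\qquad∎$$

**Upper bound.** Take $1<\theta<2$ and $\eta=4T$. Let $x$ be as in Theorem 3 or Theorem 4(a), so that $e^{\eta x}\le1+o(1)$. The fit (4) uses $\mathcal Q=e^{\eta t}\mathcal E$ and $w_i=e^{-2\eta x_i}$.

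Lemma 5 gives $|f(t)|\le e^{\theta T+o(T)-4Tt}\|f\|$ for $f\in\mathcal E$ and $t\ge0$. Hence $\int_1^\infty|f|^2=o(\|f\|^2)$. With Lemma 6, every $q=e^{\eta t}f$ satisfies

$$n^{-1}\sum w_i|q(x_i)|^2=(1+o(1))\|f\|^2.$$

We apply Leibniz's rule to $q^{(\nu)}(x)$ and use $\eta=o(L)$. By (15), condition (5) holds with

$$\Gamma=CL^{2\nu+1}e^{(4+o(1))\sqrt{L'|x|}}=e^{o(T)}.\tag{17}$$

When $Lx$ converges, (15) and (16) show that it holds with $\Gamma\sim V(L',x)$.

To check (6), let $f$ be the residual of $e^{-(\eta-\mathrm i\omega)t}$ after projection on $\mathcal E$, and set $g=e^{\eta t}f$. Lemma 5 gives $\|f\|\le e^{-D_\theta(\omega)+o(T)}$. Lemma 6, with the added frequency $-\omega$, then gives (6). Lemma 1 proves the upper bound.

**Lower bound.** Take $\theta<1$ and $\eta=1$. Let $f\in\mathcal E$ be a real function of unit norm attaining the supremum in (16). By Lemma 6, $n^{-1}\sum f(x_i)^2\le1+o(1)$.

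On $[-1,2]$ we have $|e^{-\lambda_jt}|\le e$. Also $\varphi(|\lambda_j|)\le\varphi(1)+\varphi(\omega_j)$. Lemma 5 and (9) therefore give

$$\|f\|_{\mathcal G}\le C\sum_j|c_j|e^{\varphi(\omega_j)}\le e^{\theta T+o(T)}.$$

Lemma 2 yields $R_n(x)\ge(1-o(1))\sigma^2V(L',x)/n$. ∎

## Appendix E. Proof of Theorem 4

**(a)** The upper bound for $R_n^{LP}$ follows from Appendix B and (7), since $2p\beta=4\sqrt{\lambda\delta}$. The upper bound for $R_n$ follows from Appendix D and (17).

For the lower bound, take any sequence of local polynomial estimators. Apply Proposition 1 with $v=-t_0=\Lambda\delta$, which tends to infinity and is $o(T^2)$. Since $t_0$ is not a node, $F(t_0)=1$. Hence

$$0\le-(2-o(1))\sqrt{\Lambda\delta}+(\tfrac12+o(1))\log Z.$$

Thus $\log Z\ge(4-o(1))\sqrt{\Lambda\delta}$, which is the required bound.

**(b)** For $\delta=cT^{1-s}$, we have $n^{\gamma\sqrt c}=\exp\{2(\sqrt\Lambda-\sqrt L)\sqrt\delta\}$. If the claim were false, there would be $c_j\to0$ such that, for each $j$, the inequality fails for infinitely many $n$. Choose such sample sizes $n_j$, increasing and with $c_j(\log n_j)^2\to\infty$. The corresponding horizons satisfy the assumptions of (a). Along this subsequence, (a) gives

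$$\log(R_n^{LP}/R_n)\ge(4-o(1))(\sqrt\Lambda-\sqrt L)\sqrt\delta,$$

a contradiction. ∎
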